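\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{counterexample}{Counterexample}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\pb}{\bar p}

\title{Sharp Optimality Conditions for Always-Accept Admission\\ in Multi-size Parcel Lockers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when the \emph{always-accept} (AA) policy minimizes the long-run rejection cost in the multi-size locker model of Su\'arez, Deza, and Raviv. We give a sufficient condition that covers any number of sizes and any i.i.d.\ arrival law, and that is weaker than both analytical conditions in the December 2026 version of their paper. For two sizes it is exact: given the demand for large parcels, it holds if and only if AA is optimal under every demand for small parcels. For any number of sizes, we determine the penalties that make AA optimal under all demands, up to a factor that tends to one exponentially fast in large banks with fast enough pickup. These results prove and strengthen the originally stated AA criterion for two sizes, and refute it for three or more. Finally, for large three-size banks with Poisson demand in which spillover rarely blocks a larger arrival, three explicit inequalities decide whether AA is exactly optimal, apart from boundary cases.
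\end{abstract}

\section{Introduction}

A bank of parcel lockers offers compartments of several sizes, and a parcel may be stored in any compartment that is large enough. The simplest way to load such a bank is to take the parcels from largest to smallest and store each one that fits. This always-accept (AA) policy needs no forecast, but a parcel stored today may take the place of a more valuable one tomorrow. We ask exactly which rejection penalties make AA optimal.

Related questions have a long history in loss systems. \citet{Miller1969} establishes the optimality of reservation policies for identical servers. \citet{Ormeci2005} give conditions for a class to be preferred under batch arrivals, and \citet{Savin2005} give conditions for complete sharing of a rental fleet. \citet{Shumsky2009} treat upgrades when capacity is not reusable, and \citet{Jonckheere2008} use repacking to bound two-layer loss systems. Our framework is average-cost dynamic programming \citep{Puterman1994}, with the standard technique of propagating inequalities on value differences \citep{Koole2007}. In the locker literature, \citet{Sailer2026} and \citet{Moradi2026} develop approximate policies for richer multi-size models.

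The closest work is that of Su\'arez, Deza, and Raviv, whose model we use. Let $\pi_i$ be the penalty for size $i$, let $B_i$ count the lockers of size at least $i$, and let $p$ be the pickup probability. Theorem~1 of \citet{SDRa} states that AA is optimal if
\begin{equation}\label{eq:old}
\pi_i\ge\pi_n\Pr\bigl(\Bin(B_1,p)<B_{i+1}\bigr),\qquad i=1,\dots,n-1 .
\end{equation}
The revision \citep{SDRb} observes that, with three or more sizes, one must also consider admitting a smaller parcel in place of a larger one. It replaces \eqref{eq:old} by two sufficient conditions for Poisson demand, its Propositions~2 and~3, which are the strongest analytical criteria known to us. We recall them in Remark~\ref{rem:compare}, and we borrow from them the use of penalty increments and binomial vacancy counts. The revision also gives an exact test for a single instance, which requires solving the full $n$-dimensional AA chain.

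Those two propositions in effect charge a blocked large parcel for its entire holding time. Under stationary demand this is too much, because demand heavy enough to cause the blocking also refills the large lockers quickly. We measure this effect with one-dimensional chains and bound it uniformly in the demand.

We obtain four results. Theorem~\ref{thm:main} is a sufficient condition for average-cost optimality that contains both propositions. Theorem~\ref{thm:two} shows that it is exact for two sizes. Theorem~\ref{thm:all} shows that, up to an explicit error factor, AA is optimal under every demand if and only if
\begin{equation}\label{eq:new}
\pi_m\ge\frac{\pi_{m-1}}p+(1-p)\sum_{k>m}(\pi_k-\pi_{k-1})\Pr\bigl(\Bin(B_m-1,p)<B_k\bigr),\qquad m=1,\dots,n-1,
\end{equation}
where $\pi_0=0$. By comparison, the demand-free form of their Proposition~3 multiplies the sum by $1/p$ and also requires $\pi_n\ge\pi_{n-1}/p$. Theorem~\ref{thm:three} gives a demand-dependent classification of large three-size banks.

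Section~\ref{sec:model} sets up the model, and Section~\ref{sec:opt} proves the sufficient condition. Section~\ref{sec:sharp} establishes its sharpness and settles the status of \eqref{eq:old}. Section~\ref{sec:three} treats large three-size banks.

\section{Markov Decision Process for Multi-size Locker Admission}\label{sec:model}

\subsection{States and Admissible Decisions}

There are $n\ge2$ sizes, $b_i\ge1$ lockers of size $i$, and penalties $0<\pi_1<\dots<\pi_n$. The arrival vectors of successive cycles are independent copies of a vector $A\in\mathbb Z_+^n$ with finite mean, and are independent of the pickups. The components of $A$ may be dependent. \emph{Poisson demand} means independent Poisson components with positive means $\lambda_i$. Table~\ref{tab:notation} defines the remaining notation.

\begin{table}[htbp]
\centering
\caption{Notation}\label{tab:notation}
\small
\begin{tabular}{@{}ll@{}}
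\toprule
Symbol & Meaning\\
\midrule
$p\in(0,1)$, $\pb=1-p$ & Pickup and survival probabilities per cycle\\
$x_{\ge i}=\sum_{k\ge i}x_k$, $x_{[i,j)}=\sum_{i\le k<j}x_k$ & Partial sums; empty sums are zero\\
$B_i=b_{\ge i}$, $f_i(x)=B_i-x_{\ge i}$ & Tail capacity and slack; $B_{n+1}=f_{n+1}=0$\\
$\Delta_i=\pi_i-\pi_{i-1}$ & Penalty increment; $\pi_0=0$\\
$e_i$ & Unit vector; $e_0=0$\\
$R_k(a)=\min_{k\le j\le n+1}\{B_j+a_{[k,j)}\}$ & Arrivals of size $\ge k$ that fit an empty bank; $R_k=R_k(A)$\\
$Z_m\sim\Bin(B_m-1,p)$, $\tilde Z_m\sim\Bin(B_m,p)$ & Vacancy counts, independent of $A$\\
$P_{mk}=\Pr(Z_m<B_k)$, $\beta_{mk}=\pb\Pr(Z_m<R_k)$ & One-cycle blocking probabilities\\
\bottomrule
\end{tabular}
\end{table}

Stored parcels are relocated free of charge to the smallest lockers that can hold them. The state is therefore the vector of parcel counts, which lies in $\mathcal S_n=\{x\in\mathbb Z_+^n:x_{\ge i}\le B_i\text{ for all }i\}$. The spillover above size $i$ is $s_i(x)=(s_{i-1}(x)+x_i-b_i)^+$, with $s_0=0$, and $\phi_i(x)=(b_i-s_{i-1}(x)-x_i)^+$ lockers of size $i$ are vacant. Admission to a vacant locker of a parcel's own size is mandatory. After seeing the arrivals $a$, the operator picks $y$ in
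\[
\mathcal U(x,a)=\bigl\{y\in\mathcal S_n:\ x_i+\min\{a_i,\phi_i(x)\}\le y_i\le x_i+a_i\text{ for all }i\bigr\}
\]
and pays $\pi\cdot(x+a-y)$. The next state is $y-D$, where the $D_i\sim\Bin(y_i,p)$ are independent. A policy is \emph{optimal} if it minimizes the long-run average expected cost among all non-anticipating policies.

\subsection{AA Policy in Tail Coordinates}

AA chooses $y_i^{AA}=\min\{x_i+a_i,\ B_i-s_{i-1}(x)-y^{AA}_{\ge i+1}\}$ for $i=n,\dots,1$. By induction on $i$, we have $B_i-s_{i-1}(x)=\min_{j\le i}\{B_j-x_{[j,i)}\}$. Hence the admissions $u=y^{AA}(x,a)-x$ satisfy
\begin{equation}\label{eq:AA}
u_{\ge i}=\min\Bigl\{a_i+u_{\ge i+1},\ \min_{j\le i}f_j(x)\Bigr\}
=\min_{1\le j\le n+1}\bigl\{f_j(x)+a_{[i,j)}\bigr\}.
\end{equation}
Each term of the last minimum bounds the tail admissions of every feasible decision, and $\phi_n=\min_{j\le n}f_j$. Therefore
\begin{equation}\label{eq:dom}
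y_{\ge i}\le y^{AA}_{\ge i}(x,a)\ \text{ for all }i,\qquad y_n=y_n^{AA}(x,a),\qquad\text{for every }y\in\mathcal U(x,a).
\end{equation}

An \emph{upgrade at level $k$ with base $z\ge0$} is the move from $z+e_{k-1}$ to $z+e_k\in\mathcal S_n$. It raises the $k$th tail sum by one and leaves the others unchanged. If $y,y'\in\mathcal S_n$ and $y_{\ge k}\le y'_{\ge k}$ for all $k$, then $y'$ is reached from $y$ within $\mathcal S_n$ by making $y'_{\ge k}-y_{\ge k}$ upgrades at level $k$, in the order $k=1,\dots,n$.

\section{Relative Values and AA Optimality}\label{sec:opt}

\subsection{The Value of an Upgrade}

We credit a stored parcel with its penalty in each cycle of its stay, so that a cycle earns $\pi\cdot y=\sum_k\Delta_ky_{\ge k}$. Set $V_0=0$ and $V_{t+1}(y)=\pi\cdot y+\E V_t(y^{AA}(y-D,A))$. From every state the bank empties with probability at least $p^{B_1}$. Thus $V_t-V_t(0)$ converges geometrically, uniformly in the arrival law, to a function $V$ that satisfies
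\begin{equation}\label{eq:poisson}
V(y)+\gamma=\pi\cdot y+\E V\bigl(y^{AA}(y-D,A)\bigr)
\end{equation}
for a constant $\gamma$. Each $V_t$ is continuous in the law of $(\min\{A_i,B_1\})_i$, and so is $V$. We call size $i$ \emph{saturated} if $A_i\ge B_1$ almost surely; for the truncated law this is the limit $\lambda_i\to\infty$. The value of an upgrade is
\[
d_k(z)=V(z+e_k)-V(z+e_{k-1}),
\]
and $d_k^t$ is defined in the same way from $V_t$. For $m<n$ we use the test vectors
\[
\zeta^m=b_{m-1}e_{m-1}+(B_m-1)e_m,\qquad a^m=\zeta^m+e_{m-1}+e_m ,
\]
in which terms containing $e_0$ vanish.

\begin{lemma}\label{lem:verify}
\textup{(a)} AA is optimal if $y^{AA}(x,a)$ maximizes $V$ over $\mathcal U(x,a)$ for all $x$ and $a$. This holds if $d_k\ge0$ for all $k<n$.

\textup{(b)} AA is not optimal if $d_m(\zeta^m)<0$ and $\Pr(A=a^m)>0$ for some $m<n$.
\end{lemma}

\begin{proof}
Let $x(t),A(t),y(t)$ be a trajectory of any policy. Since $\E x(t+1)=\pb\,\E y(t)$, the expected cost of $T$ cycles is $T\pi\cdot\E A-p\sum_{t\le T}\pi\cdot\E y(t)+O(1)$. By \eqref{eq:poisson}, this equals
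\[
T(\pi\cdot\E A-p\gamma)+p\sum_{t\le T}\E\bigl[V(y^{AA}(x(t),A(t)))-V(y(t))\bigr]+O(1).
\]
The sum vanishes for AA. This gives the first claim in (a), and the second follows from \eqref{eq:dom}.

For (b), note that $y^{AA}(0,a^m)=\zeta^m+e_m$. The decision $\zeta^m+e_{m-1}$ is also admissible, because $B_m-1\ge b_m$. Use it at $(0,a^m)$ and follow AA elsewhere. Each summand after the first is then at most $p^{B_1}\Pr(A=a^m)\,d_m(\zeta^m)<0$.
\end{proof}

The next lemma describes what one replenishment does to an upgrade.

\begin{lemma}\label{lem:step}
Let $x\ge0$ and $x+e_m\in\mathcal S_n$. Put $y^+=y^{AA}(x+e_m,a)$, $y^-=y^{AA}(x+e_{m-1},a)$, and $\varphi=f_m(x+e_m)$. Let $I$ be the set of $i\le n$ for which $j=m$ is the unique minimizer of $f_j(x+e_m)+a_{[i,j)}$ over $1\le j\le n+1$.

\textup{(a)} If $I=\emptyset$, both systems admit the same vector $u$. Thus $y^+=z'+e_m$ and $y^-=z'+e_{m-1}$, where $z'=x+u$.

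\textup{(b)} If $I\ne\emptyset$, then $m\in I$, and $y^-$ is reached from $y^+$ by one upgrade at each level $k\in I\setminus\{m\}$, in increasing order. Denote their bases by $w^k$. For $k\in I$, we have $\varphi<R_k(a)$ if $k\ge m$, and $w^k_k\ge\varphi-B_{k+1}$ if $k>m$.
\end{lemma}

\begin{proof}
The two states have the same slacks, except that $f_m$ is larger by one at $x+e_{m-1}$. By \eqref{eq:AA}, their admissions satisfy $u^-_{\ge i}-u^+_{\ge i}=\ind\{i\in I\}$. This proves (a).

If $m\notin I$, then $f_j+a_{[m,j)}\le\varphi$ for some $j\ne m$. Since $a_{[i,j)}\le a_{[i,m)}+a_{[m,j)}$, we get $f_j+a_{[i,j)}\le\varphi+a_{[i,m)}$ for every $i$, so $I=\emptyset$. Hence in case (b) we have $m\in I$ and $y^-_{\ge k}-y^+_{\ge k}=\ind\{k\in I\setminus\{m\}\}$. For $k\in I$ with $k\ge m$, we have $u^+_{\ge k}=\varphi$ and $\varphi+1=u^-_{\ge k}\le R_k(a)$. Just before the level-$k$ upgrade, tails $k$ and $k+1$ are still those of $y^+$. For $k>m$ this gives $w^k_k=y^+_k\ge u^+_{\ge k}-u^+_{\ge k+1}\ge\varphi-B_{k+1}$.
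\end{proof}

Start two systems at $z+e_m$ and $z+e_{m-1}$. Give them the same arrivals, the same survivors $x$ from $z$, and the same pickup time for the extra parcel. They merge if that parcel is collected, so Lemma~\ref{lem:step} yields
\begin{equation}\label{eq:rec}
d_m^{t+1}(z)=\Delta_m+\pb\,\E\Bigl[\ind\{I=\emptyset\}\,d^t_m(z')-\sum_{k\in I\setminus\{m\}}d^t_k(w^k)\Bigr].
\end{equation}
The limits $d_k$ satisfy the same equation.

We generate the pickups as follows. Place the parcels of $z+e_m$ in compatible lockers. Toss a coin with heads probability $p$ for every locker, occupied or not, except that of the extra parcel, and empty the lockers that show heads. For $i\le m$, the number of heads among lockers of size at least $i$ is a copy of $Z_i$. Parcels of size at least $j$ occupy only lockers of size at least $j$, so
\begin{equation}\label{eq:coins}
f_j(x+e_m)\ge Z_i\qquad\text{for }j\le i\le m .
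\end{equation}
In particular $\varphi\ge Z_m$, and hence $\pb\Pr(k\in I)\le\beta_{mk}$ for $k\ge m$.

\subsection{A Sufficient Condition}

We bound the lifetime of an upgrade at level $k\ge2$ by a chain with $b_k$ states. Take $B_{k-1}-1$ coins and mark $\ell$ of them. Let $Z_{k-1}$ count all heads, let $S$ count the marked coins that show tails, and put
\[
L=S+\bigl(\min\{Z_{k-1},R_k\}-B_{k+1}\bigr)^+ .
\]
Let $G_k$ be the unique solution of
\begin{equation}\label{eq:G}
G_k(\ell)=1+\pb\,\E_\ell G_k(L)\quad(0\le\ell<b_k),\qquad G_k(\ell)=0\quad(\ell\ge b_k).
\end{equation}
Marking another coin can only increase $L$. Iterating \eqref{eq:G} from zero therefore shows that $G_k$ is non-increasing and that $0\le G_k\le1/p$. Set $G_1\equiv1/p$, and define
\[
N_{mk}=\begin{cases}
\beta_{mm}\,G_k(0),&k<m,\\[2pt]
\pb\,\E\bigl[\ind\{Z_m<R_k\}\,G_k\bigl((Z_m-B_{k+1})^+\bigr)\bigr],&k>m.
\end{cases}
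\]
These coefficients do not involve the penalties. Computing them requires $n-1$ linear systems, of orders $b_2,\dots,b_n$.

\begin{theorem}\label{thm:main}
Let $\delta\ge0$. Put $\hat\Delta_k=\Delta_k+\beta_{kn}\delta$ for $k<n$, and $\hat\Delta_n=\Delta_n$. AA is optimal if
\begin{equation}\label{eq:cond}
\Delta_m\ge\sum_{k\ne m}N_{mk}\hat\Delta_k\quad(m=1,\dots,n-1),
\qquad
\Delta_n+p\delta\ge\sum_{k<n}N_{nk}\hat\Delta_k .
\end{equation}
When $n=2$, the first inequality, $\pi_1\ge N_{12}(\pi_2-\pi_1)$, is enough.
\end{theorem}

\begin{proof}
We show by induction on $t$ that
\begin{align}
&d^t_k\ge0\quad(k<n),\qquad d^t_n\ge-\delta,\label{eq:low}\\
&d^t_k(z)\le\hat\Delta_kG_k(\ell)\qquad\text{for all $k$ and }0\le\ell\le\min\{z_k,b_k-1\}.\label{eq:up}
\end{align}
Lemma~\ref{lem:verify}(a) then applies in the limit. Both statements hold at $t=0$. Assume that they hold at $t$, and fix $m$ and $z$.

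\emph{Lower bound.} Let $k\in I\setminus\{m\}$. If $k<m$, then $Z_m\le\varphi<R_m$, and we apply \eqref{eq:up} to $w^k$ with $\ell=0$. If $k>m$, then $Z_m\le\varphi<R_k\le B_k$, and Lemma~\ref{lem:step}(b) allows $\ell=(Z_m-B_{k+1})^+$. In both cases
\[
\pb\,\E\bigl[\ind\{k\in I\}\,d^t_k(w^k)\bigr]\le N_{mk}\hat\Delta_k .
\]
By \eqref{eq:rec} and \eqref{eq:low},
\[
d_m^{t+1}(z)\ge\Delta_m-\pb\,\delta\,\ind\{m=n\}-\sum_{k\ne m}N_{mk}\hat\Delta_k .
\]
Now \eqref{eq:cond} gives \eqref{eq:low} at $t+1$.

\emph{Upper bound.} A subtracted term in \eqref{eq:rec} can be negative only if $k=n>m$. It then contributes at most $\beta_{mn}\delta$. Hence
\begin{equation}\label{eq:up2}
d_m^{t+1}(z)\le\hat\Delta_m+\pb\,\E\bigl[\ind\{I=\emptyset\}\,d_m^t(z')\bigr].
\end{equation}
For $m=1$ the right side is at most $\hat\Delta_1/p$, as required.

Let $m\ge2$ and $\ell\le\min\{z_m,b_m-1\}$. Among the $B_{m-1}-1$ coins that define $Z_{m-1}$, mark those of $\ell$ size-$m$ parcels of $z$. This realizes the variable $L$ of \eqref{eq:G}, with $S\le\min\{x_m,b_m-1\}$. We claim that
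\begin{equation}\label{eq:claim}
I=\emptyset\quad\Longrightarrow\quad L\le\min\{z'_m,\ b_m-1\}.
\end{equation}
If $I=\emptyset$, raising $f_m$ by one does not change $u$. So $f_m$ can be omitted from both expressions for $u_{\ge m}$ in \eqref{eq:AA}. The first expression and \eqref{eq:coins} give
\[
u_m\ge\min\{A_m,\ Z_{m-1}-B_{m+1}\}\ge\min\{R_m,Z_{m-1}\}-B_{m+1}.
\]
Since also $u_m\ge0$, we get $z'_m=x_m+u_m\ge L$. In the second expression, the terms with $j<m$ are at least $Z_{m-1}$, and those with $j>m$ are at least $R_m-x_{\ge m+1}$. Therefore
\[
\min\{Z_{m-1},R_m\}-x_{\ge m+1}\le u_{\ge m}\le B_m-1-x_{\ge m}.
\]
This says that $x_m+\min\{Z_{m-1},R_m\}-B_{m+1}\le b_m-1$. Together with $S\le\min\{x_m,b_m-1\}$, it gives $L\le b_m-1$ and proves \eqref{eq:claim}. Combining \eqref{eq:up}, \eqref{eq:up2}, and \eqref{eq:claim},
\[
d_m^{t+1}(z)\le\hat\Delta_m\bigl(1+\pb\,\E_\ell G_m(L)\bigr)=\hat\Delta_mG_m(\ell).
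\]

For $n=2$, the lower bound on $d_1^t$ and the upper bound on $d_2^t$ form a closed induction. That induction does not use the last inequality in \eqref{eq:cond}.
\end{proof}

\begin{remark}\label{rem:compare}
Proposition~2 of \citet{SDRb} assumes $n=2$ and $p\pi_1\ge\beta_{12}\Delta_2$. After expanding the maximum in its statement, their Proposition~3 assumes
\[
p\Delta_m\ge\beta'_{mm}\pi_{m-1}+\sum_{k>m}\beta'_{mk}\Delta_k\quad(m=1,\dots,n),\qquad
\beta'_{mk}=\pb\Pr\bigl(Z_m<\min\{B_k,A_{\ge k}\}\bigr).
\]
Since $\beta_{mk}\le\beta'_{mk}$ and $G_k\le1/p$, each hypothesis implies that of Theorem~\ref{thm:main} with $\delta=0$. Those propositions also assert finite-horizon optimality and allow $b_i=0$. We address neither extension.
\end{remark}

\subsection{A Demand-Free Bound}

Heavy demand makes blocking likely but makes $G_k$ small. The next lemma shows that the two effects offset each other for every arrival law. For $k\ge2$, let
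\[
\eta_k=\max\Bigl\{p,\ \frac1{b_k}\sum_{j=B_{k+1}}^{B_k-1}\Pr(\tilde Z_{k-1}>j)\Bigr\}.
\]

\begin{lemma}\label{lem:free}
For every arrival law and all $m<k$,
\[
N_{mk}\le\pb\Bigl(\frac{P_{m,k+1}}p+\frac{P_{mk}-P_{m,k+1}}{\eta_k}\Bigr).
\]
\end{lemma}

\begin{proof}
Sums over $j$ run from $B_{k+1}$ to $B_k-1$. Put $\omega_j=G_k(j-B_{k+1})\Pr(R_k>j)$ and $\mu_j=\Pr(\tilde Z_{k-1}>j)$. The main step is the inequality
\begin{equation}\label{eq:budget}
\sum_j\omega_j\mu_j\le b_k .
\end{equation}
Define $\tilde L$ in the same way as $L$, but with $B_{k-1}$ coins. Put $H(\ell)=\sum_{0\le i<\ell}G_k(i)$ and
\[
c(\ell)=\ell+\E_\ell H(\tilde L)-H(\ell),\qquad0\le\ell\le b_k .
\]
Marking one more coin matters only if that coin shows tails. It then raises $\tilde L$ from $L$ to $L+1$, where $L$ is formed from the other $B_{k-1}-1$ coins. By \eqref{eq:G},
\[
c(\ell+1)-c(\ell)=1+\pb\,\E_\ell G_k(L)-G_k(\ell)=0 .
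\]
Thus $c(0)=c(b_k)$. Now $c(0)=\sum_j\omega_j\mu_j$, while $c(b_k)\le b_k$ because $H\le H(b_k)$. This proves \eqref{eq:budget}.

The sequence $\omega_j$ is non-increasing. The sequence
\[
\nu_j=\frac{\Pr(Z_m=j)}{\mu_j}
=\frac{\Pr(Z_m=j)}{\Pr(\tilde Z_{k-1}=j+1)}\cdot\frac{\Pr(\tilde Z_{k-1}=j+1)}{\Pr(\tilde Z_{k-1}\ge j+1)}
\]
is non-decreasing. Indeed, its first factor is proportional to $(j+1)\binom{B_m-1}{j}/\binom{B_{k-1}-1}{j}$ with $B_m\ge B_{k-1}$, and its second factor is the hazard rate of a log-concave law. Chebyshev's sum inequality with weights $\mu_j$ and \eqref{eq:budget} give
\[
\sum_j\omega_j\Pr(Z_m=j)\le\frac{\sum_j\omega_j\mu_j\ \sum_j\nu_j\mu_j}{\sum_j\mu_j}\le\frac{b_k\,(P_{mk}-P_{m,k+1})}{\sum_j\mu_j}.
\]
The left side is also at most $(P_{mk}-P_{m,k+1})/p$. The remaining part of $N_{mk}/\pb$ comes from the event $Z_m<B_{k+1}$ and is at most $P_{m,k+1}/p$.
\end{proof}

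\section{Sharpness of the Optimality Conditions}\label{sec:sharp}

\subsection{Two Sizes}

For $n=2$, the coefficient $N_{12}$ depends on the demand only through the law of $A_2$. Define
\[
\beta=\pb P_{12},\qquad
\theta=\frac{\beta\,b_2}{\E\min\{\tilde Z_1,b_2\}},\qquad
\kappa=\sum_{t\ge1}\pb^{\,t}\Pr\bigl(\Bin(B_1-1,\pb^{\,t})\ge b_1\bigr).
\]

\begin{theorem}\label{thm:two}
Let $n=2$.

\textup{(a)} Fix a law of $A_2$ with $\Pr(A_2=0)>0$. AA is optimal for every arrival law with this marginal if and only if $\pi_1\ge N_{12}(\pi_2-\pi_1)$. If the inequality fails, AA is not optimal when $A_1$ is an independent Poisson variable with large enough mean.

\textup{(b)} If $\pi_1\ge\theta(\pi_2-\pi_1)$, AA is optimal for every arrival law. If $\pi_1<\kappa(\pi_2-\pi_1)$, AA is not optimal for some Poisson demand. Moreover,
\begin{equation}\label{eq:theta}
\beta\le\kappa\le\theta\le\min\Bigl\{\beta(1+\kappa),\ \frac{\beta}{1-\beta},\ \frac{\pb\,b_2}{pB_1}\Bigr\}.
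\end{equation}
\end{theorem}

\begin{proof}
(a) Sufficiency is Theorem~\ref{thm:main}. For necessity, let size 1 be saturated, so that the bank is full after every replenishment. Consider the level-2 upgrade with base $(B_1-1-\ell,\ell)$, where $\ell<b_2$. If the extra parcel stays, the two systems next hold $\min\{b_2,L+1\}$ and $\min\{b_2,L\}$ large parcels. Hence $d_2(B_1-1-\ell,\ell)/\Delta_2$ solves \eqref{eq:G} and equals $G_2(\ell)$.

Now consider the level-1 upgrade with base $\zeta^1=(B_1-1,0)$. If the extra parcel stays, the systems with and without it next hold $\min\{Z_1,R_2\}$ and $\min\{Z_1+1,R_2\}$ large parcels. Therefore
\[
d_1(\zeta^1)=\pi_1-\pb\,\E\bigl[\ind\{Z_1<R_2\}\,\Delta_2G_2(Z_1)\bigr]=\pi_1-N_{12}\Delta_2 .
\]
If this is negative, it remains negative for large finite $\lambda_1$ by continuity, and Lemma~\ref{lem:verify}(b) applies.

(b) Fix $b_2$ of the coins that define $\tilde Z_1$. On the event $\tilde Z_1<b_2$, at least $b_2-\tilde Z_1$ of them show tails. For each of them, the probability that it shows tails and $\tilde Z_1<b_2$ is $\beta$. So $\E(b_2-\tilde Z_1)^+\le b_2\beta$, that is,
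\[
\E\min\{\tilde Z_1,b_2\}\ge(1-\beta)b_2\ge pb_2 .
\]
It follows that $\theta\le\beta/(1-\beta)$, and that Lemma~\ref{lem:free} reads $N_{12}\le\theta$. With Theorem~\ref{thm:main}, this proves the first claim. The last bound in \eqref{eq:theta} follows from
\[
\E\min\{\tilde Z_1,b_2\}\ge\E\bigl[\tilde Z_1\ind\{\tilde Z_1\le b_2\}\bigr]=pB_1P_{12}.
\]

Next let size 2 be saturated, so that $R_2=b_2$. In the chain \eqref{eq:G}, a coin then becomes marked at its first head, and the chain runs while at least $b_1$ coins are unmarked. Thus
\[
G_2(\ell)=\sum_{t\ge0}\pb^{\,t}\Pr\bigl(\Bin(B_1-1-\ell,\pb^{\,t})\ge b_1\bigr),\qquad N_{12}=G_2(0)-1=\kappa .
\]
This gives $\kappa\le\theta$. Since $N_{12}\to\kappa$ as $\lambda_2\to\infty$, part (a) gives the second claim. The first term of the series for $\kappa$ is $\beta$. Finally, in the saturated case $\tilde L\ge b_2$ when $\ell=b_2$, so $c(b_2)=b_2$ and \eqref{eq:budget} is an equality. Hence $b_2\le G_2(0)\,\E\min\{\tilde Z_1,b_2\}$, which is $\theta\le\beta(1+\kappa)$.
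\end{proof}

\begin{remark}
By \eqref{eq:theta}, the condition $\pi_1\ge\beta\pi_2$ suffices. Since $\beta\le\Pr(\tilde Z_1<b_2)$, this proves \eqref{eq:old} for $n=2$. Also $\theta/\kappa\le1+\min\{\beta,1/\kappa\}<2$, and this ratio tends to one both as $\beta\to0$ and as $p\to0$. For $b_2=1$ we have $\kappa=\theta=\pb^{B_1}/(1-\pb^{B_1})$.
\end{remark}

\begin{remark}
Take $b=(20,10)$ and $p=0.5$. The demand-free form of Proposition~2 of \citet{SDRb} covers ratios $\pi_2/\pi_1$ up to about $33.6$, and \eqref{eq:old} covers ratios up to about $46.8$. Theorem~\ref{thm:two} covers ratios up to $65.9$ and shows that AA can fail at $66.2$.
\end{remark}

\subsection{Any Number of Sizes}

Define
\[
\varepsilon=\max_{m<n}P_{m,m+1},\qquad T_m=\frac{\pb}{p}\,\pi_{m-1}+\pb\sum_{k>m}P_{mk}\Delta_k .
\]
Then \eqref{eq:new} reads $\Delta_m\ge T_m$. We always have $\varepsilon<1$, and $\varepsilon\to0$ as $p\to1$. By Hoeffding's inequality, $\varepsilon$ decays exponentially when the capacities grow in proportion and $B_{m+1}<pB_m$ for all $m<n$.

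\begin{theorem}\label{thm:all}
\textup{(a)} If AA is optimal for every Poisson demand, then $\Delta_m\ge(1-\varepsilon)^2T_m$ for all $m<n$.

\textup{(b)} If $\varepsilon\le p^2/2$ and $\Delta_m\ge(1+4\varepsilon/p^2)T_m$ for all $m<n$, then AA is optimal for every arrival law.

\textup{(c)} For any $\varepsilon$, the same conclusion holds if $\pi_{n-1}\le p\pi_n$ and $\Delta_m\ge(1+\varepsilon/p)T_m$ for all $m<n$.
\end{theorem}

\begin{proof}
(a) Fix $m<n$. Let sizes $m,\dots,n$ be saturated, and let no smaller parcels arrive. Run AA from $y(0)=\zeta^m+e_m$ or from $y(0)=\zeta^m+e_{m-1}$. For $k\ge m$ and $t\ge1$,
\begin{equation}\label{eq:sat}
y_{\ge k}(t)=\min_{j\le k}\{B_j-x_{[j,k)}(t)\}.
\end{equation}
This quantity is non-decreasing in $t$, because $x(t)\le y(t-1)\in\mathcal S_n$. Let $O_t=s_{m-1}(x(t))$, and let $K_t$ be $O_t$ plus the number of initial size-$m$ parcels still present. Both are non-increasing in $t$. We claim that
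\begin{equation}\label{eq:sat2}
y_{\ge m}(t)=B_m-O_t,\qquad y_{\ge k}(t)=\min\{B_k,B_m-K_t\}\quad(k>m).
\end{equation}
The first identity is \eqref{eq:sat}. So is the second, provided no parcel of size $m,\dots,k-1$ has been admitted before cycle $t$. While $B_m-K_t\le B_k$, the two identities leave no room for such an admission. Once $B_m-K_t>B_k$, both sides of the second identity stay equal to $B_k$ by monotonicity. This proves \eqref{eq:sat2}.

Couple the initial parcels of the two runs. Let $S_t\sim\Bin(B_m-1,\pb^{\,t})$ count the surviving size-$m$ parcels of $\zeta^m$, and let $\chi_t$ indicate that the extra parcel survives. For $m\ge2$, let $J_t$ indicate that the extra parcel and all $b_{m-1}$ smaller parcels of $\zeta^m$ survive. For $m=1$, let $J_t=0$. Then $(O_t,K_t)$ equals $(0,S_t+\chi_t)$ in the first run and $(J_t,S_t+J_t)$ in the second. For $k<m$ we have $y_{\ge k}=x_{m-1}+y_{\ge m}$. Summing the differences in $\sum_k\Delta_ky_{\ge k}(t)$ over time gives
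\begin{equation}\label{eq:exact}
d_m(\zeta^m)=\Delta_m\Bigl(1+\sum_{t\ge1}\E J_t\Bigr)-\sum_{t\ge1}(\pb^{\,t}-\E J_t)\Bigl(\pi_{m-1}+\sum_{k>m}\Delta_k\Pr(S_t\ge B_m-B_k)\Bigr).
\end{equation}
For $m\ge2$ we have $\E J_t=\pb^{\,t(b_{m-1}+1)}$. Also $\pb^{\,b_{m-1}}\le P_{m-1,m}$, because tails on $b_{m-1}$ fixed coins force $Z_{m-1}<B_m$. So $\E J_t\le(\pb\,\varepsilon)^t$ for every $m$. Since $\Pr(S_1\ge B_m-B_k)=P_{mk}$, we obtain
\[
d_m(\zeta^m)\le\frac{\Delta_m}{1-\varepsilon}-(1-\varepsilon)T_m .
\]
If $\Delta_m<(1-\varepsilon)^2T_m$, this is negative. By continuity it remains negative for Poisson demand with $\lambda_k$ small for $k<m$ and large for $k\ge m$. Lemma~\ref{lem:verify}(b) then applies.

(c) Let $m\le k<n$. The ratio $\Pr(Z_m=j)/\Pr(Z_k=j)$ is non-decreasing on $0\le j<B_k$. Hence $Z_m$, conditioned on $Z_m<B_k$, stochastically dominates $Z_k$, and
\begin{equation}\label{eq:submult}
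P_{m,k+1}\le P_{k,k+1}P_{mk}\le\varepsilon P_{mk}.
\end{equation}
Also $P_{m,n+1}=0$ and $\eta_k\ge\max\{p,1-\varepsilon\}$. For $k>m$, Lemma~\ref{lem:free} now gives
\[
N_{mk}\le\pb P_{mk}\Bigl(\frac\varepsilon p+\frac{1-\varepsilon}{\eta_k}\Bigr)\le\Bigl(1+\frac\varepsilon p\Bigr)\pb P_{mk}.
\]
For $k<m$ we have $N_{mk}\le\pb/p$. Therefore
\begin{equation}\label{eq:rows}
\sum_{k\ne m}N_{mk}\Delta_k\le\Bigl(1+\frac\varepsilon p\Bigr)T_m\quad(m<n),\qquad\sum_{k<n}N_{nk}\Delta_k\le\frac{\pb}p\,\pi_{n-1}.
\end{equation}
Theorem~\ref{thm:main} with $\delta=0$ proves (c).

(b) Take $\delta=2\Delta_{n-1}/p^2$. For $k<n-1$, \eqref{eq:submult} and the hypothesis give
\[
\beta_{kn}\Delta_{n-1}\le\varepsilon\,\pb P_{k,n-1}\Delta_{n-1}\le\varepsilon T_k\le\varepsilon\Delta_k .
\]
Since also $\beta_{n-1,n}\le\varepsilon$, we have $\hat\Delta_k\le(1+2\varepsilon/p^2)\Delta_k\le2\Delta_k$ for all $k$. The inequalities in \eqref{eq:cond} for $m<n$ follow from \eqref{eq:rows} and $(1+2\varepsilon/p^2)(1+\varepsilon/p)\le1+4\varepsilon/p^2$. Finally, $\Delta_{n-1}\ge T_{n-1}\ge\pb\,\pi_{n-2}/p$ implies $\Delta_{n-1}\ge\pb\,\pi_{n-1}$. Hence $p\delta\ge2\pb\,\pi_{n-1}/p\ge\sum_{k<n}N_{nk}\hat\Delta_k$.
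\end{proof}

The term $\pi_{m-1}/p$ in \eqref{eq:new} has no counterpart in \eqref{eq:old}. It arises because relocation may free a large locker after one cycle if the locker holds a parcel of size $m-1$, whereas a parcel of size $m$ ties up scarce capacity for $1/p$ cycles on average.

\begin{counterexample}
Let $b=(1,1,1)$, $p=1/2$, and $\pi=(3,4,5)$. Condition \eqref{eq:old} holds, since $3\ge5/2$ and $4\ge5/8$. For $m=2$ we have $\E J_t=4^{-t}$, and \eqref{eq:exact} gives $d_2(\zeta^2)\le\frac43-3\cdot\frac23<0$. So AA is not optimal for Poisson demand with small $\lambda_1$ and large $\lambda_2,\lambda_3$. More generally, fix any $n\ge3$ and any penalties with $\pi_1>p\pi_2$, and choose capacities with $\varepsilon$ small enough. The probabilities in \eqref{eq:old} are at most $\varepsilon$, so \eqref{eq:old} holds. However, the necessary condition of Theorem~\ref{thm:all}(a) fails at $m=2$.
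\end{counterexample}

\section{Large Three-size Systems}\label{sec:three}

Theorem~\ref{thm:all} concerns the least favorable demand. For large three-size banks we can also identify the demands at which AA fails. Fix $p$, $\pi$, $b$, and positive rates $\lambda$, and put $r_3=\min\{b_3,\lambda_3\}$ and $r_2=\min\{B_2,\lambda_2+r_3\}$. The system of scale $\sigma\in\mathbb N$ has capacities $\sigma b$ and Poisson rates $\sigma\lambda$.

\begin{theorem}\label{thm:three}
Let $n=3$, $r_2<pB_1$, and $r_3<pB_2$. If
\begin{equation}\label{eq:three}
\pi_1>p\pi_2,\qquad r_2>pB_2,\qquad\lambda_1<pb_1,
\end{equation}
then AA is suboptimal for every sufficiently large $\sigma$. If at least one inequality in \eqref{eq:three} is strictly reversed, then AA is optimal for every sufficiently large $\sigma$.
\end{theorem}

\begin{proof}
All hypotheses are invariant under scaling, so we let $b$, $B$, $\lambda$, and $r$ denote the scaled quantities. Error terms are uniform in the state, and an event is \emph{likely} if it has probability $1-o(1)$.

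By the law of large numbers, $\beta_{mk}=o(1)$ for $m<k$. With $M_k=\max|d_k|$, equation \eqref{eq:rec} gives $pM_m\le\Delta_m+\sum_{k<m}M_k+o(1)\sum_{k>m}M_k$. Taking $m=1,2,3$ in turn yields $\max_kM_k\le O(1)+o(1)\max_kM_k$. So the $d_k$ are bounded, and
\begin{align}
d_1(z)&=\pi_1+\pb\,\E\bigl[\ind\{I=\emptyset\}d_1(z')\bigr]+o(1),\label{eq:d1}\\
d_2(z)&=\Delta_2+\pb\,\E\bigl[\ind\{I=\emptyset\}d_2(z')-\ind\{1\in I\}d_1(w^1)\bigr]+o(1).\label{eq:d2}
\end{align}
At level 2 we have $f_1(x+e_2)=\varphi+b_1-x_1$. Thus $1\in I$ if and only if $2\in I$ and $x_1+A_1<b_1$.

We repeatedly use the following fact. If $\mu\ge c+\pb\min\{\mu,-c'\}-o(1)$ for constants $c>\pb c'\ge0$, then $\mu>0$ for large $\sigma$. Applied to $\mu=\min d_1$, it gives $d_1>0$. Equation \eqref{eq:d1} also gives $d_1\le\pi_1/p+o(1)$.

\emph{Case $\pi_1<p\pi_2$ or $r_2<pB_2$.} Apply the fact to $\mu=\min d_2$ with $c=\Delta_2$. If $\pi_1<p\pi_2$, take $c'=\pi_1/p$. If $r_2<pB_2$, then $\beta_{22}=o(1)$ and we take $c'=0$. Either way $d_2>0$, and Lemma~\ref{lem:verify}(a) applies.

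\emph{Case $\lambda_1>pb_1$.} If $z_1\ge b_1$, then $x_1+A_1\ge b_1$ is likely. On that event, at level 2, we have $1\notin I$ and $y_1^+=\min\{x_1+A_1,B_1-y^+_{\ge2}\}\ge b_1$. Applying the fact to the minimum of $d_2$ over $\{z_1\ge b_1\}$ shows that $d_2>0$ on this set. The set contains the base of every level-2 upgrade made in a full bank.

Next consider $v(z)=V(z+e_2)-V(z)$. By \eqref{eq:coins}, it is likely that $f_1(x+e_2)\ge R_2$ and $f_2(x+e_2)\ge R_3$. On that event, \eqref{eq:AA} reduces to $y_i=\min\{x_i+A_i,B_i-y_{\ge i+1}\}$ for $i=3,2,1$, and likewise with $x+e_2$ in place of $x$. The two outcomes are then equal, or differ by $e_2$, or differ by $e_2-e_1$ with the bank full. Hence $\min v\ge\pi_2+\pb\min\{\min v,0\}-o(1)$, and $v>0$.

Now let $y\in\mathcal U(x,a)$ and $\alpha_k=y^{AA}_{\ge k}-y_{\ge k}$. By \eqref{eq:dom}, $\alpha_1,\alpha_2\ge0$ and $\alpha_3=0$. Add $\min\{\alpha_1,\alpha_2\}$ size-2 parcels to $y$. If $\alpha_1\ge\alpha_2$, we then reach $y^{AA}$ by adding size-1 parcels. Otherwise $y_1^{AA}<y_1\le x_1+a_1$, so $y^{AA}$ fills the bank, and we reach it by level-2 upgrades in a full bank. Every step increases $V$, and Lemma~\ref{lem:verify}(a) applies.

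\emph{Case \eqref{eq:three}.} If $z_1\le b_1$, then $x_1+A_1<b_1$ is likely. On that event $f_1(x+e_1)\ge f_2(x+e_1)+A_1$, so at level 1 we have $I=\emptyset$ and $z'_1<b_1$. By \eqref{eq:d1}, $d_1=\pi_1/p+o(1)$ on $\{z_1\le b_1\}$.

Take level 2 with $z=\zeta^2=(b_1,B_2-1,0)$. Here $x_3=0$ and $\varphi$ has the law of $Z_2$, so it is likely that $\varphi<R_2$ and $x_1+A_1<b_1$. On that event $\{1,2\}\subseteq I$ and $w^1_1=y_1^+<b_1$. Equation \eqref{eq:d2} gives $d_2(\zeta^2)=\pi_2-\pi_1/p+o(1)<0$, and Lemma~\ref{lem:verify}(b) applies.
\end{proof}

\begin{remark}
\citet{SDRa} examine $b=(6,2,1)$ with $\lambda_i=\rho_ipb_i$ numerically for $\sigma\le5$. For their loads $\rho=(0.8,0.8,0.8)$ and $\rho=(1.2,1.2,1.2)$, Theorem~\ref{thm:three} shows that AA is exactly optimal at all large scales, for every $p$ and every penalty vector. For their load $\rho=(0.8,1,1.2)$, AA is suboptimal at all large scales whenever $\pi_1>p\pi_2$.
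\end{remark}

\section{Conclusion}

Two effects govern the optimality of AA. A parcel may block a larger one, at a cost that stationary demand keeps limited. It may also exclude a smaller parcel that would have released the locker sooner. Accounting for both gives an exact two-size criterion for each law of large-parcel demand, and a demand-free criterion for any number of sizes that is exact as $\varepsilon\to0$. We have not found the demand-free boundary in closed form at every finite capacity: for two sizes with $b_2\ge2$, we locate the critical coefficient between $\kappa$ and $\theta$. Our negative results concern exact optimality and use a deviation at a state that may be very rare, so they are consistent with the small gaps observed numerically by \citet{SDRa,SDRb}. Bounding those gaps analytically is a natural next step.

\end{document}
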